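# Beyond Repeated Tasks: Optimal Representation Transfer for Linear Bandits with Task Descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study representation transfer in linear bandits when a task may be seen only once. In each of $T$ rounds a task arrives with a descriptor in $\mathbb R^p$. Its reward parameter is an unknown linear function of the descriptor, with values in an unknown $m$-dimensional subspace of $\mathbb R^d$. For ellipsoid action sets, we give a polynomial-time algorithm with regret $\tilde O(m\sqrt{pT}+d\sqrt{mT})$ on every fixed sequence of descriptors. This rate is minimax optimal up to logarithmic factors. The algorithm needs no task diversity, no lower bound on the parameter norms, and no knowledge of $m$. It also applies to kernel descriptors. With one-hot descriptors, it gives the optimal regret $\tilde O(Nm\sqrt\tau+d\sqrt{mN\tau})$ for $N$ tasks of length $\tau$, played in any interleaving. We also prove two limits. Descriptors that react to the learner can force regret $\Omega(\sqrt{mdpT})$, and the additive guarantee fails for general nonlinear dependence on the descriptor.

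## 1 Introduction

A recommender system can serve a new user better if it has learned which few item attributes matter to its users. Multi-task linear bandits model this with reward parameters that share a low-dimensional subspace. The existing theory gives each user a long session, in which the learner estimates that user's coordinates in the subspace. In practice sessions overlap, and many users come only once. What links such a user to earlier ones is a profile, which we call a *task descriptor*.

In our model, the learner sees a descriptor $x_t\in\mathbb R^p$, plays $A_t$ in the unit ball of $\mathbb R^d$, and receives a reward with mean $\langle A_t,BWx_t\rangle$. The feature extractor $B\in\mathbb R^{d\times m}$ and the head $W\in\mathbb R^{m\times p}$ are both unknown. The sequential problem of Duong et al. (2024) is the special case in which $e_1,\dots,e_N$ are each repeated $\tau$ times in turn, so that $p=N$ and $T=N\tau$.

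Reductions from contextual bandits to online regression (Foster et al., 2020; Zhu et al., 2022) supply three benchmarks. Ignoring the subspace gives regret $\tilde O(d\sqrt{pT})$. Knowing $B$ gives $\tilde O(m\sqrt{pT})$. Aggregating over a cover of the rank-$m$ matrices gives $\tilde O(\sqrt{mdpT}+d\sqrt{mT})$ in exponential time. The last bound exceeds the known-$B$ rate by a factor of at least $\sqrt{d/m}$, however large $p$ and $T$ are.

Even in the sequential special case, existing bounds leave a gap. Without task diversity, Duong et al. (2024, 2026) pay an overhead of order $(N\tau)^{2/3}$, while the overhead in the lower bound is of order $\sqrt{N\tau}$. Their algorithms also rely on estimating each task from its own rounds. This leads to our question:

> *Can a learner attain the known-representation regret, plus only the unavoidable cost of learning the representation, when tasks are neither diverse nor repeated?*

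We show that it can, and we identify two assumptions that this requires.

- **Optimal transfer (Theorem 3).** Our algorithm, SPADE, has regret $\tilde O(m\sqrt{pT}+d\sqrt{mT})$ on every descriptor sequence fixed in advance. It runs in polynomial time and does not know $m$.
- **Reactive descriptors (Theorem 6).** If descriptors may depend on the past interaction, regret $\Omega(\sqrt{mdpT})$ is unavoidable for large $p$ and $T$.
- **Nonlinear heads (Theorem 7).** For some finite classes $\mathcal W$ of heads, an unknown rank-one representation multiplies the regret bound $\sqrt{T\log|\mathcal W|}$ by $\sqrt d$, even on a fixed sequence.

SPADE (Survey, Probe, Audit, DEflate) runs an online power iteration. Each update multiplies a very noisy forecast of the current task, built from *other* tasks, by one fresh measurement of the current task. The forecasts share their noise, so the iterate is correlated with the errors of its own future updates. Controlling this correlation is the main step of the analysis.

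### 1.1 Related work

**Parallel and sequential representation transfer.** Yang et al. (2020, 2022) study parallel tasks under a diversity assumption. Hu et al. (2021) drop diversity and allow general action sets, with a larger leading term. For sequential tasks, Qin et al. (2022) assume diversity, Duong et al. (2024) remove it, and Duong et al. (2026) give an efficient algorithm and leave the optimal rate open. Yang et al. (2022) state the optimal sequential rate for unit-norm tasks, but Duong et al. (2024) identify a gap in that proof. Table 1 compares the bounds.

**Bilinear and low-rank bandits.** In Jun et al. (2019) and Jang et al. (2021), the learner chooses both arguments of a bilinear reward. Duong et al. (2024, Appendix A) observe that task identities can serve as one argument, but that the resulting bound is worse than learning the tasks separately. That observation is our starting point. Cai et al. (2023) use our reward model with a nuclear-norm estimator, and Jedra et al. (2024) treat finitely many contexts and arms. We know of no earlier bound for arbitrary descriptors in which $d$ does not multiply $p$.

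**Techniques.** Our update is a variant of Oja's rule (Oja, 1982). Huang et al. (2021) use noisy power iterations in bandits, and Zhang and Balzano (2016) measure the progress of a subspace by a determinant. Growing a basis by removing heavy directions is standard in online PCA (Karnin and Liberty, 2015). Our count of these directions adapts the triangular-determinant argument of DeVore et al. (2013), together with the dyadic decomposition behind the Rademacher–Menshov inequality. The use of independent levels is due to Auer (2002). Theorem 7 uses a soft-covering argument in the spirit of Cuff (2016).

| Algorithm | Tasks | Diversity needed | Polynomial time | Regret, up to logarithms |
|---|---|---|---|---|
| Hu et al. (2021) | parallel | No | No | $N\sqrt{md\tau}+d\sqrt{mN\tau}$ |
| Qin et al. (2022) | sequential | Yes | Yes | $Nm\sqrt\tau+dm\sqrt{N\tau}$ |
| Duong et al. (2024) | sequential | No | No | $Nm\sqrt\tau+dm^{1/3}(N\tau)^{2/3}+Nd^2+\tau md$ |
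| Duong et al. (2026) | sequential | No | Yes | $Nm\sqrt\tau+d(N\tau)^{2/3}+Nd^2+\tau m$ |
| **SPADE** | any interleaving | No | Yes | $Nm\sqrt\tau+d\sqrt{mN\tau}$ |
| Regression over a cover | descriptors | No | No | $\sqrt{mdpT}+d\sqrt{mT}$ |
| **SPADE** | descriptors | No | Yes | $m\sqrt{pT}+d\sqrt{mT}$ |

*Table 1: Regret bounds with a shared representation. The bounds for SPADE are for tasks fixed in advance.*

## 2 Problem setup

In round $t\in[T]$, the learner observes $x_t\in\mathbb R^p$ with $\|x_t\|\le1$, chooses an action $A_t$, and receives a reward $r_t$. The task parameter is $\theta_t=\Theta x_t$.

**Assumption 1** (Low-rank representation). The column space $\mathcal B$ of $\Theta\in\mathbb R^{d\times p}$ has dimension at most $m$, where $1\le m\le\min(d,p)$. Also $\|\Theta\|\le S$ for a known $S\ge1$, and $\|\theta_t\|\le1$ for all $t$.

**Assumption 2** (Actions and rewards). Actions satisfy $\|A_t\|\le1$. Given the past and $A_t$, the reward has a law $\nu_t(\cdot\mid A_t)$ with mean $\langle A_t,\theta_t\rangle$ and $1$-sub-Gaussian noise.

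**Assumption 3** (Oblivious tasks). The sequence $(x_t,\nu_t)_{t\le T}$ is arbitrary and unknown, but is fixed before the interaction.

An ellipsoid $\{a:a^\top M^{-1}a\le1\}$ with mean rewards in $[-1,1]$ reduces to the ball by replacing $\Theta$ with $M^{1/2}\Theta$. The meta-regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\|\theta_t\|-\langle A_t,\theta_t\rangle\big).$$
The learner is given a number $\Gamma\ge\max\{1,\log\det(I+S^2\sum_tx_tx_t^\top)\}$. The choice $\Gamma=p\log(e+S^2T)$ is always valid.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms. The algorithm uses one sufficiently large absolute constant $c_0$, an even integer. The letters $C,c$ denote absolute constants that do not depend on $c_0$, while $O(\cdot)$ may hide $c_0$. Put $\ell=\lceil\log_2(c_0dT)\rceil$.

By appending rounds with $x_t=0$, we assume that $T$ is a power of two. We describe the algorithm for $|r_t|\le1$. Appendix A reduces the general case to this one.

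## 3 Algorithm

**High-level idea.** The algorithm has two levels.

- The lower level predicts $\theta_t$ and chooses its actions purely for information. Its total squared prediction error is $\tilde O(m^2\Gamma+md^2)$.
- The upper level decides which rounds to give to the lower level. It plays greedily in the other rounds.

**The lower level.** We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001). For a sequence of descriptors, define
$$\Sigma_t=S^{-2}I+\sum_{s\le t}x_sx_s^\top,\qquad h_t=x_t^\top\Sigma_t^{-1}x_t,\qquad L_{ts}=x_t^\top\Sigma_t^{-1}x_s\,\mathbb 1\{s<t\}.$$
The *forecast* at round $t$ from scalar or vector labels $z_s$ is $\sum_sL_{ts}z_s$.

**Lemma 1.** *On any subsequence of the descriptors:*

1. *$h_t\le1$, $\sum_th_t\le\Gamma$, and $\sum_sL_{ts}^2\le h_t$;*
2. *$\|\sum_sL_{ts}\theta_s-\theta_t\|\le2\sqrt{h_t}$;*
3. *$\|L\|\le3$.*

The lower level runs in phases. A phase has a rank guess $\hat m\in[d]$ and the parameters
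$$k=c_0\hat m\ell,\qquad \eta=\frac1{c_0^2(\ell^7d^2+k\Gamma)},\qquad K=K_{\hat m}=\frac{k\ell}{\eta},\qquad \sigma=\frac1{dk^3}.$$
Thus $K_{\hat m}=O(\ell^3\hat m^2\Gamma+\ell^9\hat md^2)$. Within a phase, $t$ counts only that phase's queries. The matrices $G_0,G_1,\dots\in\mathbb R^{d\times k}$ have independent standard Gaussian entries.

> **Algorithm 1: Meta-exploration phase with guess $\hat m$**
>
> **Initialize** $n=0$, $\alpha=0$, $\Pi=I_d$, $\Lambda=I_k$ and $Y=G_0/\|G_0\|_F$. At all times, $V$ denotes $\Pi Y\Lambda$.
>
> **Predict** on $x_t$, without changing the state. Return $\hat\theta_t=\sum_{i\le n}\hat z_{i,t}u_i$. Here $\hat z_{i,t}$ is the forecast from the labels $z_{i,s}$, using only the queries made after $u_i$ was found.
>
> **Query** on $x_t$:
>
> 1. Let $\tilde\theta_t$ be the forecast from $g_1,\dots,g_{t-1}$. Set $g_t$, $y_t$ and all $z_{i,t}$ to zero.
> 2. Draw $i$ uniformly from $[k]$. Do one of the following, each with probability $1/4$.
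>    - *Survey:* play $A_t$ uniform on $\{\pm d^{-1/2}\}^d$ and set $g_t=4d\,r_tA_t$.
>    - *Probe:* play $Ve_i$ and set $y_t=4k\,r_te_i$.
>    - *Fit:* play $u_i$ (or $0$ if $i>n$) and set $z_{i,t}=4k\,r_t$.
>    - *Audit:* play $\Pi\tilde\theta_t/\|\Pi\tilde\theta_t\|$ (or $0$ if undefined) and add $4\|\Pi\tilde\theta_t\|r_t$ to $\alpha$.
> 3. Let $\hat y_t=y_t+2\sqrt k\,\gamma_t$, with a fresh $\gamma_t\sim\mathcal N(0,I_k)$. Set $Y\leftarrow Y+\eta\,\tilde\theta_t\hat y_t^\top$.
> 4. While $\|V\|>1$ and $n<k/2$, *deflate*: increase $n$ by one, let $(u_n,v_n)$ be a top singular pair of $V$, and set
> $$\Pi\leftarrow\Pi-u_nu_n^\top,\qquad\Lambda\leftarrow\Lambda-v_nv_n^\top,\qquad Y\leftarrow Y+\sigma G_n.$$
> 5. **Stop** the phase if $n=k/2$ or $\alpha>c_0K$.

The $u_i$ are orthonormal, and so are the $v_i$. Every query starts with $\|V\|\le1$, so all actions are feasible. Given the past, $g_t$, $\hat y_t$ and $z_{i,t}$ have means $\theta_t$, $V^\top\theta_t$ and $\langle u_i,\theta_t\rangle$. Step 3 therefore imitates the power iteration $V\leftarrow V+\eta\,\Pi\theta_t\theta_t^\top V$.

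**Lemma 2.** *Run Algorithm 1 on any fixed subsequence of the tasks, querying each task until the phase stops.*

1. *For every $\hat m$, the queried rounds satisfy $\mathbb E\sum_t\|\hat\theta_t-\theta_t\|^2=O(K_{\hat m})$.*
2. *If $\hat m\ge m$, the phase stops with probability at most $1/4$.*

The proof is in Appendices B–E. The forecasts $\tilde\theta_t$ are far too noisy to act on, since their total squared error can be of order $d^2\Gamma$. However, they correlate well with the residuals $\Pi\theta_t$. The audit uses this correlation to measure the residual energy. The same correlation makes a log-determinant of $V$ grow, so a large residual energy forces deflations. The Gaussian term in step 3 prevents sampling noise from undoing this growth. Finally, we show that the shared forecast noise causes few deflations.

**The upper level.** Exploration is cheap when $\|\theta_t\|$ is small, so the exploration rate should depend on the estimated norm. But a phase that selected its own rounds in this way would no longer see a fixed sequence. We therefore use a chain of independent phases, each of which selects the rounds for the next.

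> **Algorithm 2: SPADE**
>
> Each level $j\in[\ell]$ holds its own phase, initially with guess $\hat m_j=1$. In round $t$, go through $j=1,2,\dots$ until an action has been played:
>
> 1. Obtain the prediction $\hat\theta_t^j$ of level $j$. Draw $Z_t^j\sim\mathrm{Ber}(q_j)$, where $q_j=\min\{1,\,2^j\sqrt{K_{\hat m_j}/T}\}$.
> 2. If $Z_t^j=1$, let level $j$ query. If its phase then stops, start a fresh phase with $\hat m_j\leftarrow\min(2\hat m_j,d)$.
> 3. If $Z_t^j=0$ and $\|\hat\theta_t^j\|\ge2^{-j}$, play $\hat\theta_t^j/\|\hat\theta_t^j\|$ and ignore the reward.

Since $q_\ell=1$, an action is played in every round.

## 4 Performance Guarantees

**Theorem 3.** *Under Assumptions 1–3, SPADE satisfies*
$$R_T=O\big(\ell^3\,m\sqrt{\Gamma T}+\ell^6\,d\sqrt{mT}\big).$$
*With $\Gamma=p\log(e+S^2T)$, this is $\tilde O(m\sqrt{pT}+d\sqrt{mT})$. The algorithm does not use $m$. Each round takes $\mathrm{poly}(d,p,\log T)$ arithmetic operations and singular value decompositions.*

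The first term is the known-representation rate. The second is the cost of learning $B$, and it is the smaller term once $p\ge d^2/m$. There are no burn-in terms.

Descriptors enter the algorithm only through their inner products. The regret bound therefore also holds for descriptors in a Hilbert space, with $\Gamma$ a bound on twice the information gain of the kernel.

**Corollary 4.** *Let $N$ tasks have parameters of norm at most one in a common $m$-dimensional subspace. Fix the parameters and any schedule of $T$ rounds in advance. Then $R_T=\tilde O(m\sqrt{NT}+d\sqrt{mT})$. For tasks of length $\tau$, this is $\tilde O(Nm\sqrt\tau+d\sqrt{mN\tau})$.*

This follows by giving task $n$ the descriptor $e_n$ and taking $S=\sqrt N$.

**Comparison with the baseline without transfer.** Since $m\le\min(d,p)$, the bound never exceeds $\tilde O(d\sqrt{pT})$. For sequential tasks this is $\tilde O(Nd\sqrt\tau)$. Up to logarithmic factors, the guarantee is thus no worse than learning the tasks separately in any regime, as Duong et al. (2024) asked.

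**Comparison with lower bounds.** The three results below are proved in Appendix F. The first is a version of the known multi-task lower bound (Yang et al., 2020; Duong et al., 2026).

**Proposition 5.** *Let $T\ge m^2p+md^2$ and $S=\sqrt p$. Every algorithm has $R_T\ge c\,(m\sqrt{pT}+d\sqrt{mT})$ on some instance satisfying Assumptions 1–3.*

**Theorem 6.** *Let $p\ge32d^2$ and $T\ge dp^2$. There is a randomized rule that chooses a unit vector $x_t$ from the past descriptors, actions and rewards, with the following property. Under $\pm1$ rewards, every algorithm has $R_T\ge c\sqrt{mdpT}$ for some $\Theta$ of rank at most $m$ with $\|\Theta\|\le1$.*

In this range, dropping Assumption 3 costs a factor $\sqrt{d/m}$, and the generic regression bound is tight up to logarithms. The rule does not need to know $\Theta$.

**Theorem 7.** *Let $d\ge8$, $\lambda\ge C\log(2T)$ and $T\ge d\lambda$. There is a class $\mathcal W$ of at most $e^\lambda$ functions $[T]\to[-1,1]$ with the following property. Under $\pm1$ rewards, every algorithm has $R_T\ge\sqrt{d\lambda T}/16$ on some instance $\theta_t=w(t)b$ with $w\in\mathcal W$ and $\|b\|=1$.*

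If $b$ is known, this is a two-action problem with at most $e^\lambda$ policies, and Exp4 has regret $O(\sqrt{\lambda T})$ (Lattimore and Szepesvári, 2020, Chapter 18). So Theorem 3 depends on the linearity of the head, and has no analogue based on metric entropy alone.

*Proof of Theorem 3.* Generate rewards from a separate random seed for each pair of a round and a level. The set $\Psi_j$ of rounds that reach level $j$ is then determined by the randomness of the levels before $j$. It is independent of the randomness of level $j$.

Condition on the earlier levels and on the history of level $j$ up to the start of a phase. Let $\hat m$ be the guess of this phase and $q$ its query probability. Draw its coins for all remaining rounds of $\Psi_j$ in advance. Given these coins, the phase queries a fixed subsequence, so Lemma 2 applies.

The coin $Z_t^j$ is independent of $\hat\theta_t^j$ and of whether the phase is still running at round $t$. Hence the expected squared error over all rounds that reach the phase is $O(K_{\hat m}/q)$. If $q<1$, then $2^jK_{\hat m}/q=\sqrt{K_{\hat m}T}$. If $q=1$, every such round is queried. In both cases,
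$$\mathbb E\sum_{t\text{ in the phase},\ Z_t^j=0}2^j\|\hat\theta_t^j-\theta_t\|^2=O\big(\sqrt{K_{\hat m}T}\big).\tag{1}$$

Let $P_j$ be the sum of $\sqrt{K_{\hat m}}$ over the phases of level $j$. Doubling the guess multiplies $\sqrt{K_{\hat m}}$ by a factor between $\sqrt2$ and $2$. The first guess that is at least $m$ is at most $2m$. By Lemma 2(2), the $i$-th phase after it starts with probability at most $4^{-i}$. Therefore $\mathbb EP_j=O(\sqrt{K_m})$. Summing (1) over phases gives
$$\mathbb ED_j=O\big(\sqrt{K_mT}\big),\qquad\text{where }D_j=\sum_{t\in\Psi_j,\ Z_t^j=0}2^j\|\hat\theta_t^j-\theta_t\|^2 .$$

*Greedy rounds.* For $\hat\theta\ne0$, the inequality $2\|\theta\|\|\hat\theta\|\le\|\theta\|^2+\|\hat\theta\|^2$ gives
$$\|\theta\|-\Big\langle\frac{\hat\theta}{\|\hat\theta\|},\theta\Big\rangle\le\frac{\|\hat\theta-\theta\|^2}{2\|\hat\theta\|}.$$
The greedy rounds of level $j$ thus cost at most $D_j/2$.

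*Queries.* A query costs at most $2\|\theta_t\|$. If round $t$ reaches level $j\ge2$, then $\|\hat\theta_t^{j-1}\|<2^{1-j}$, and so
$$\|\theta_t\|\le2^{2-j}+2^{j-1}\|\hat\theta_t^{j-1}-\theta_t\|^2 .$$
For $j=1$ the first term alone suffices, and we set $D_0=0$. Level $j$ makes at most $2^j\sqrt T\,\mathbb EP_j$ queries in expectation. Their expected cost is therefore at most $8\sqrt T\,\mathbb EP_j+2\mathbb ED_{j-1}$.

Summing over levels gives $R_T=O(\ell\sqrt{K_mT})$. The reduction in Appendix A adds a factor $O(\sqrt\ell)$. ∎

## 5 Discussion and Future Work

For ellipsoid action sets and linear or kernel heads, an unknown representation costs an additive $\tilde O(d\sqrt{mT})$ over the known-representation rate. This holds without diversity, sessions or repeated tasks. It fails if the descriptors react to the learner or if the class of heads is arbitrary.

We have not optimized the constants or the logarithmic factors, and we make no claim about empirical performance. Three questions remain open: which nonlinear classes of heads admit an additive cost, what the rate is for descriptors with general action sets, and how it degrades when $\Theta$ is only approximately of low rank.

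## A Additional details for Sections 2 and 3

**Bounded rewards.** Let $b=2+C\sqrt{\log(2T)}$, and give the algorithm $r_t/b$ clipped to $[-1,1]$. Before clipping, the mean lies in $[-1/2,1/2]$. Clipping changes it by at most $T^{-2}/2$. Mixing the clipped law with a point mass at $1$ or $-1$, of weight at most $T^{-2}$, restores the mean exactly.

The mixed laws form a bounded instance with parameter $\Theta/b$. Runs on the clipped and mixed laws can be coupled to agree with probability at least $1-1/T$. So the original regret is at most $b$ times the regret on the bounded instance, plus $2$.

**Proof of Lemma 1.** We have $1-h_t=\det\Sigma_{t-1}/\det\Sigma_t$. Hence $h_t<1$ and $\sum_th_t\le-\sum_t\log(1-h_t)\le\Gamma$. The bound on $\sum_sL_{ts}^2$ follows from $\sum_{s<t}x_sx_s^\top\preceq\Sigma_t$.

For part 2, note that
$$\sum_sL_{ts}\theta_s-\theta_t=-h_t\theta_t-S^{-2}\Theta\Sigma_t^{-1}x_t,\qquad\|\Sigma_t^{-1}x_t\|\le S\sqrt{h_t}.$$

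For part 3, take scalar labels $z$ and put $\hat z=Lz$, $b_t=\sum_{s\le t}z_sx_s$ and $\psi_t=b_t^\top\Sigma_t^{-1}b_t$. The Sherman–Morrison formula gives $\Sigma_{t-1}^{-1}\succeq\Sigma_t^{-1}+\Sigma_t^{-1}x_tx_t^\top\Sigma_t^{-1}$. Therefore
$$\psi_t\le\psi_{t-1}-\hat z_t^2+2z_t\hat z_t+z_t^2 .$$
Summing gives $\|\hat z\|^2\le2\|z\|\|\hat z\|+\|z\|^2$, so $\|\hat z\|\le(1+\sqrt2)\|z\|$. ∎

## B The noise of the forecasts

Appendices B–E concern one phase on a fixed sequence. We pad the sequence with zero descriptors to length $T$, which can only increase both quantities in Lemma 2.

Let $t^*\le T$ be the last round queried. A subscript $t$ on $Y,\Pi,\Lambda,V$ denotes the value at the start of round $t$. For $t>t^*$, keep $Y_t$ at its final value and set $\Pi_t,\Lambda_t,V_t,\hat y_t$ to zero. We write $n$ and $\alpha$ for their final values, and $t_i$ for the round in which deflation $i$ occurs.

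Define the residuals and their energy by
$$\rho_t=\Pi_t\theta_t,\qquad\mathcal E_I=\sum_{t\in I}\|\rho_t\|^2,\qquad\mathcal E=\mathcal E_{[T]}.$$
Decompose $\hat y_t=V_t^\top\rho_t+\zeta_t$ and $\tilde\theta_t=\bar\theta_t+\xi_t$, where
$$\bar\theta_t=\sum_sL_{ts}\theta_s\in\mathcal B,\qquad\xi_t=\sum_sL_{ts}\epsilon_s,\qquad\epsilon_s=(g_s-\theta_s)\mathbb 1\{s\le t^*\}.$$
Both $\epsilon_t$ and $\zeta_t$ are martingale differences. Their conditional mean squared norms are at most $4d^2$ and $8k^2$. The vector $\xi_t$ is determined before round $t$. By Lemma 1,
$$\|\bar\theta_t\|\le3,\qquad\sum_t\|\Pi_t\bar\theta_t\|^2\le2\mathcal E+8\Gamma,\qquad\mathbb E\sum_t\|\xi_t\|^2\le4d^2\Gamma.\tag{2}$$

**Lemma 8.** *Let $\kappa=Cd\sqrt\ell$ for a large enough $C$. On an event $\mathcal G$ of probability at least $1-2^{-5\ell}$, the following hold.*

1. *$\|\xi_t\|\le\kappa$ for all $t$.*
2. *For every interval $I$ and every $u\in\mathbb R^d$, $\ \|\sum_{t\in I}\langle\theta_t,u\rangle\xi_t\|^2\le\kappa^2\sum_{t\in I}\langle\theta_t,u\rangle^2$.*
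3. *For every $s$ and every orthogonal projection $P$ of corank at most $k$, $\ |\sum_{t\le s}\langle\xi_t,P\theta_t\rangle|\le\frac18\sum_{t\le s}\|P\theta_t\|^2+k\kappa^2$.*

*Proof.* In a survey round, $|\langle a,g_s\rangle|\le4d|\langle a,A_s\rangle|$ for every $a$. Hence $\epsilon_s$ is conditionally sub-Gaussian with variance proxy $Cd$ in every unit direction. For deterministic vectors $a_t$, we have $\sum_t\langle a_t,\xi_t\rangle=\sum_s\langle\sum_tL_{ts}a_t,\epsilon_s\rangle$. The matrix $L$ is deterministic and $\|L\|\le3$. So with probability at least $1-2e^{-z}$,
$$\Big|\sum_t\langle a_t,\xi_t\rangle\Big|\le C\Big(dz\sum_t\|a_t\|^2\Big)^{1/2}.\tag{3}$$

For part 2, the sequences $(\langle\theta_t,u\rangle)_{t\in I}$ form a space of dimension at most $d$. On this space, consider the map $\beta\mapsto\sum_t\beta_t\xi_t$. Its norm is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres, each of size at most $9^d$. Apply (3) with $z=Cd\ell$ to all pairs of net points and all intervals. Part 1 follows in the same way with one net.

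For part 3, each $P$ equals $I-UU^\top$ for some $U\in\mathbb R^{d\times k}$ with $\|U\|\le1$. These projections thus have a $1/T$-net in operator norm of size at most $(5T)^{dk}$. Apply (3) with $z=Cdk\ell$. For every net point $P_0$ and every $s$, the absolute sum is then at most $\frac1{16}\sum_{t\le s}\|P_0\theta_t\|^2+Ckd^2\ell$. Passing from $P_0$ to $P$ changes the sum by at most $\max_t\|\xi_t\|$. Also $\sum_{t\le s}\|P_0\theta_t\|^2\le2\sum_{t\le s}\|P\theta_t\|^2+2$. Part 3 follows. ∎

For large $c_0$, the parameters satisfy
$$\eta K=k\ell,\quad\eta k^2\le1,\quad\eta\kappa^2\le\frac{C}{c_0^2\ell^6},\quad\eta^2kd^2\Gamma\le\frac1{c_0^4\ell^7},\quad2k\kappa^2+8\Gamma+d\sqrt\Gamma\le K.\tag{4}$$

The projections $\Pi_t$ depend on the noise. Because they are nested, Lemma 8 still controls the residuals. Put
$$\Xi_I=\sum_{t\in I}\xi_t\rho_t^\top,\qquad\mathcal C=\sum_t\langle\tilde\theta_t,\rho_t\rangle.$$

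**Lemma 9.** *On $\mathcal G$, we have $\|\Xi_I\|_F^2\le\kappa^2\mathcal E_I$ for every interval $I$, and $|\mathcal C-\mathcal E|\le\mathcal E/4+K$.*

*Proof.* Extend $u_1,\dots,u_n$ to an orthonormal basis. For each basis vector $u$, the coordinate $\langle\rho_t,u\rangle$ equals $\langle\theta_t,u\rangle$ up to some round and is zero afterwards. Apply Lemma 8(2) to $\Xi_Iu$ and sum over the basis. This gives the first claim.

For $t\le t^*$, there is an orthogonal decomposition
$$\rho_t=\Pi_{t^*}\theta_t+\sum_{i:\ t\le t_i<t^*}\langle\theta_t,u_i\rangle u_i .$$
Apply Lemma 8(3) to the first term. Apply Lemma 8(2) and the inequality $\kappa\sqrt z\le z/8+2\kappa^2$ to each of the at most $k/2$ other terms. This gives $|\sum_t\langle\xi_t,\rho_t\rangle|\le\mathcal E/8+2k\kappa^2$. Lemma 1 gives $|\sum_t\langle\bar\theta_t-\theta_t,\rho_t\rangle|\le\mathcal E/8+8\Gamma$. Add the two bounds and use (4). ∎

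We always have $\mathcal E\le T$ and $\|\tilde\theta_t\|\le4d\sqrt T$ for $t\le t^*$, and hence $\sum_t|\langle\tilde\theta_t,\rho_t\rangle|\le4dT^{3/2}$. So $\mathcal G^c$ contributes at most $1$ to the expectation of each of these quantities.

## C Proof of Lemma 2(1): Prediction error

The increment of $\alpha$ in round $t$ has conditional mean $\langle\tilde\theta_t,\rho_t\rangle$, so $\mathbb E\alpha=\mathbb E\mathcal C$. The stopping rule gives $\alpha\le c_0K+4\|\tilde\theta_{t^*}\|$. Lemmas 8(1) and 9 now yield
$$\tfrac34\mathbb E\mathcal E\le(c_0+1)K+C\kappa=O(K).$$

Next, condition on the history at the end of round $t_i$. The forecaster for $u_i$ then runs on a fixed sequence. Its label noise, set to zero after $t^*$, is a martingale difference sequence with conditional variance at most $4k$. By Lemma 1, its total expected squared error is at most $(4+4k)\Gamma$. There are at most $k/2$ such forecasters, and
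$$\|\hat\theta_t-\theta_t\|^2=\|\rho_t\|^2+\sum_{i:\ t_i<t}\big(\hat z_{i,t}-\langle u_i,\theta_t\rangle\big)^2 .$$
The total expected error is therefore $O(K+k^2\Gamma)=O(K)$. ∎

## D The residual energy when $\hat m\ge m$

The bound of Appendix C depends on the audit threshold. To show that the audit rarely stops the phase, we need a bound that does not.

**Lemma 10.** *Let $D\ge4$ and $\gamma\sim\mathcal N(0,I_D)$. Let $\zeta$ be independent of $\gamma$, with mean zero and covariance at most $I_D$. For every $y\in\mathbb R^D$:*

1. *$\mathbb E\log\|y+\gamma\|^2\ge\max\{\log\|y\|^2,0\}$;*
2. *$\mathbb E\log\|y+\zeta+\gamma\|^2\ge\log\|y\|^2-8\,(0.9)^{D-3}$.*

*Proof.* The function $\log\|\cdot\|^2$ is subharmonic, which gives the first bound in part 1. A noncentral chi-square variable stochastically dominates the central one, and $\mathbb E\log\chi_D^2\ge0$. This gives the second bound.

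For part 2, we may assume that $y$ is a positive multiple of $e_1$. Put $X=(\zeta_1+\gamma_1)/\|y\|$. Let $\chi$ be an independent $\chi^2_{D-1}$ variable and put $w=\chi/\|y\|^2$. By the same domination, it suffices to bound $\mathbb E\log((1+X)^2+w)$ from below.

Write $x=X/(1+w)$ and $\omega=w/(1+w)$. Then
$$(1+X)^2+w\ge(1+w)\max\{(1+x)^2,\omega\}.$$
Use the first entry of the maximum when $x\ge-1/2$, and the second otherwise. Since $\log(1+w)\ge\omega$, in both cases
$$\log\big((1+X)^2+w\big)\ge\omega+2x-x^2\big(2+4\log(1/\omega)\big).$$
Given $\chi$, the variable $x$ has mean zero and second moment at most $2\omega/\chi$. The conditional expectation of the right side is thus at least
$$\omega\Big(1-\frac4\chi\Big)+\frac8\chi\,\omega\log\omega\ \ge\ -\frac8\chi e^{-\chi/8},$$
where we minimized over $\omega>0$. Finally, $\mathbb E[e^{-\chi/8}/\chi]=(4/5)^{(D-3)/2}/(D-3)\le(0.9)^{D-3}$. ∎

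Every value of $Y$ during the phase has Frobenius norm at most
$$\bar Y=1+\sigma\sum_{i=1}^{k/2}\|G_i\|_F+\eta\sum_t\|\tilde\theta_t\|\|\hat y_t\|.$$
Its expectation is polynomial in $d$, $k$ and $T$, so $\mathbb E\log\bar Y\le C\ell$.

**Lemma 11.** *If $\hat m\ge m$, then $\mathbb E\mathcal E\le CK$.*

*Proof.* Let $U$ be an orthonormal basis of $\mathcal R=\Pi\mathcal B$, and define
$$\Phi=\log\det(U^\top VV^\top U),$$
with $\Phi=0$ if $\mathcal R=\{0\}$. This does not depend on the choice of $U$. At all times $\Phi\le2m\log\bar Y$.

A Gram determinant equals the squared distance of one row from the span of the other rows, times the Gram determinant of the other rows. The rows of $U^\top V$ lie in the range of $\Lambda$. So each such distance is the norm of a projection onto a space of dimension at least $k/2-m\ge k/4$. In particular, Lemma 10(1) gives $\mathbb E\Phi\ge-m\log(dk)$ at initialization.

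We follow the phase until it ends, or until just before the first round with $\|\xi_t\|>\kappa$. Whether round $t$ is followed is determined before that round. On $\mathcal G$ we follow the whole phase.

*Updates.* Put $b=\eta U^\top\tilde\theta_t$. Since $\rho_t\in\mathcal R$, step 3 replaces $U^\top V$ by
$$(I+b\rho_t^\top U)\,U^\top V+b\,\zeta_t^\top\Lambda .$$
The first factor has determinant $1+\eta\langle\tilde\theta_t,\rho_t\rangle$. Choose $U$ so that $b$ is a multiple of $e_1$. The noise then affects only the first row.

The vector $y_t$ has conditional covariance at most $4kI$, and $\hat y_t-y_t\sim\mathcal N(0,4kI)$. After rescaling, Lemma 10(2) shows that the noise lowers the expectation of $\Phi$ by at most $8(0.9)^{k/4-3}\le1/T$. By (4), $\eta\|\tilde\theta_t\|^2\le\eta(\kappa+3)^2\le1/8$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the conditional expected increase of $\Phi$ is at least
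$$2\eta\Big(\langle\tilde\theta_t,\rho_t\rangle-\tfrac18\|\rho_t\|^2\Big)-\frac1T .\tag{5}$$

*Deflations.* Let $(u,v)$ be the singular pair and let $\mathcal R_0=\mathcal R\cap u^\perp$. Restricting the determinant to $\mathcal R_0$ removes at most one row, so it lowers $\Phi$ by at most $2\log\|V\|$. Updating the projections subtracts $\|V\|uv^\top$ from $V$. This does not change the rows indexed by $\mathcal R_0$.

The new space $(I-uu^\top)\mathcal R$ contains $\mathcal R_0$ with codimension at most one. The Gaussian injection perturbs its rows independently. By Lemma 10(1), perturbing the rows of $\mathcal R_0$ one at a time does not lower the expected log-determinant. The extra row, if there is one, then contributes at least $\log\sigma^2$ in expectation. So a deflation lowers $\Phi$ by at most $2\log(\|V\|/\sigma)$ in conditional expectation.

*Summation.* There are at most $T$ updates and $k/2$ deflations, and $\|V\|\le\bar Y$ throughout. Hence the sum of (5) over the rounds followed has expectation at most $Ck\ell=C\eta K$. On $\mathcal G$, Lemma 9 shows that this sum is at least $2\eta(\frac58\mathcal E-K)-1$. The contribution of $\mathcal G^c$ was bounded at the end of Appendix B. Thus $\mathbb E\mathcal E\le CK$. ∎

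## E Proof of Lemma 2(2): The phase rarely stops

Assume $\hat m\ge m$, and write $\mathbb E_{\mathcal G}X=\mathbb E[X\mathbb 1_{\mathcal G}]$.

**Step 1: the audit.** The difference $\alpha-\mathcal C$ is a sum of martingale differences. By (2) and Lemma 11, its second moment is at most
$$4\,\mathbb E\sum_t\|\Pi_t\tilde\theta_t\|^2\le C(K+d^2\Gamma)\le CK^2.$$
Lemmas 9 and 11 give $\mathbb E|\mathcal C|\le CK$. Hence $\Pr(\alpha>c_0K)\le C/c_0$. It remains to bound the number of deflations.

**Step 2: a dyadic decomposition.** Below, $I=[a,b)$ ranges over the dyadic intervals of rounds, which have at most $\ell$ different lengths. We have
$$Y_b-Y_a=\eta\sum_{t\in I}\bar\theta_t\hat y_t^\top+F_I+H_I,\tag{6}$$
where
$$F_I=\eta\sum_{t\in I}\xi_t\zeta_t^\top+\eta\,\Xi_IV_a+\sigma\sum_{i:\,t_i\in I}G_i,\qquad H_I=\eta\sum_{t\in I}\xi_t\rho_t^\top(V_t-V_a).$$
The first term of (6) has its columns in $\mathcal B$. The term $H_I$ carries the correlation between the forecast noise and the movement of the iterate. Put $\Delta_I=V_b-V_a$ and
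$$\mathsf F=\sum_I\|F_I\|_F^2,\qquad\mathsf H=\sum_I\|H_I\|_*,\qquad\mathsf Q=\sum_I\|\Delta_I\|_F^2 .$$

Orthogonality of martingale increments, together with (2), (4) and Lemmas 9 and 11, gives
$$\mathbb E_{\mathcal G}\mathsf F\le C\ell\big(\eta^2k^2d^2\Gamma+\eta^2\kappa^2K+k^{-3}\big)\le\frac{Ck}{c_0^2\ell^3}.\tag{7}$$

If $J$ is the left half of a dyadic interval, write $J^+$ for the right half. For $t\in I$, the interval $[a,t)$ is the disjoint union of the left halves $J\subsetneq I$ with $t\in J^+$. Therefore $H_I=\eta\sum_J\Xi_{J^+}\Delta_J$, where the sum is over all left halves $J\subsetneq I$.

Each $J$ lies in at most $\ell$ intervals $I$, and $\|\Xi_{J^+}\Delta_J\|_*\le\|\Xi_{J^+}\|_F\|\Delta_J\|_F$. By Lemma 9 and the Cauchy–Schwarz inequality, on $\mathcal G$,
$$\mathsf H\le\eta\kappa\,\ell^{3/2}\sqrt{\mathcal E\,\mathsf Q}.\tag{8}$$

**Step 3: the iterate moves little at every scale.** Since the projections are nested,
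$$\Delta_I=\Pi_b(Y_b-Y_a)\Lambda_b+(\Pi_bV_a\Lambda_b-V_a).$$
The last bracket has operator norm at most $2$ and rank at most $2\operatorname{rank}(\Lambda_a-\Lambda_b)$. This includes the case $b>t^*$. Its squared Frobenius norms therefore sum to at most $8k\ell$ over all $I$.

Insert (6), and use $\Pi_b=\Pi_b\Pi_t$ for $t\in I$. This gives $\Delta_I=F_I'+H_I'$, where
$$F_I'=\Pi_b\Big(F_I+\eta\sum_{t\in I}\Pi_t\bar\theta_t\zeta_t^\top\Big)\Lambda_b+(\Pi_bV_a\Lambda_b-V_a),$$
$$H_I'=\Pi_b\Big(H_I+\eta\sum_{t\in I}\Pi_t\bar\theta_t\rho_t^\top V_t\Big)\Lambda_b .$$
By (2), (4), (7) and Lemma 11,
$$\mathbb E_{\mathcal G}\sum_I\|F_I'\|_F^2\le C(k\ell+\ell\eta^2k^2K)\le Ck\ell^2,\qquad\sum_I\|H_I'\|_*\le\mathsf H+C\ell\eta(\mathcal E+\Gamma).$$

Because $\|\Delta_I\|\le2$, we have $\|\Delta_I\|_F^2\le\|\Delta_I\|_F\|F_I'\|_F+2\|H_I'\|_*$. It follows that
$$\|\Delta_I\|_F^2\le\|F_I'\|_F^2+4\|H_I'\|_* .$$
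Sum this over $I$. By (8), on $\mathcal G$ we have $4\mathsf H\le\mathsf Q/2+8\eta^2\kappa^2\ell^3\mathcal E$, and the term $\mathsf Q/2$ can be absorbed on the left. Using (4) and Lemma 11, we obtain $\mathbb E_{\mathcal G}\mathsf Q\le Ck\ell^2$. Substituting back into (8) gives
$$\mathbb E_{\mathcal G}\mathsf H\le C\eta\kappa\,\ell^{3/2}\sqrt{K\cdot k\ell^2}=Ck\ell^3\sqrt{\eta\kappa^2}\le\frac{Ck}{c_0}.\tag{9}$$

**Step 4: counting deflations.** Let $Y^{(i)}$ be the value of $Y$ just before deflation $i$, and let
$$X=[\,Y^{(1)}v_1,\dots,Y^{(n)}v_n\,].$$
We have $u_i^\top Y^{(i)}v_i>1$, and $u_j^\top Y^{(i)}v_i=0$ for $j>i$. So $[u_1,\dots,u_n]^\top X$ is triangular with determinant at least one. The singular values of $X$ therefore satisfy $\sum_{j\le n}\log s_j(X)\ge0$.

The matrix $Y^{(i)}$ differs from $Y_{t_i+1}$ only by Gaussian injections. Partition $[1,t_i+1)$ into at most $\ell$ dyadic intervals and apply (6) to each. Let $n_I$ be the number of indices $i$ whose partition uses $I$, so that $\sum_In_I\le k\ell$. This gives $X=X_0+X_1$, where the columns of $X_0$ lie in $\mathcal B$. Since the $v_i$ are orthonormal,
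$$\|X_1\|_*\le\sqrt k\,\|Y_1\|_F+k\sigma\sum_{i=1}^{k/2}\|G_i\|_F+\sum_I\big(\sqrt{n_I}\,\|F_I\|_F+\|H_I\|_*\big).$$
The first term equals $\sqrt k\le k/\sqrt{c_0}$. The second has expectation at most $1$. The last sum is at most $\sqrt{k\ell\mathsf F}+\mathsf H$. By (7) and (9), $\mathbb E_{\mathcal G}\|X_1\|_*\le Ck/\sqrt{c_0}$.

Weyl's inequality gives $s_{m+j}(X)\le s_j(X_1)$. Also $s_1(X)\le\sqrt k\,\bar Y$. Apply $\log s\le s-1$ to the singular values after the $m$-th. We obtain
$$n\le m+m\log(\sqrt k\,\bar Y)+\|X_1\|_* .$$
Since $m\ell\le k/c_0$, this gives $\mathbb E_{\mathcal G}n\le Ck/\sqrt{c_0}$. By Markov's inequality and Step 1, the phase stops with probability at most $C/\sqrt{c_0}+2^{-5\ell}$. This is at most $1/4$ for large $c_0$. ∎

## F Proofs of the lower bounds

### F.1 Proof of Proposition 5

We use Theorem 24.2 of Lattimore and Szepesvári (2020). It concerns the unit ball of $\mathbb R^D$, standard Gaussian noise, and a horizon $H\ge D/2$. It states that every algorithm has regret at least $D\sqrt H/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=D^2/(48H)$.

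Present one-hot descriptors in consecutive blocks, and use zero descriptors in any remaining rounds. Once the earlier parameters are fixed, the learner acts on the next block as a randomized single-task algorithm. So hard parameters can be chosen one block at a time, before the interaction.

Taking $p$ blocks of length $\lfloor T/p\rfloor$ in a fixed $m$-dimensional subspace gives regret $c\,m\sqrt{pT}$. Taking $m$ blocks of length $\lfloor T/m\rfloor$ in $\mathbb R^d$ gives regret $c\,d\sqrt{mT}$. Both instances satisfy Assumption 1. ∎

### F.2 Proof of Theorem 6

We use a standard bound. If $\gamma$ is a standard Gaussian or uniform sign vector and $0\preceq M\preceq sI$, then
$$\mathbb E\exp\big(\gamma^\top M\gamma/(4s)\big)\le\exp\big(\operatorname{tr}M/(2s)\big).\tag{10}$$
The Gaussian case is a direct computation. The sign case reduces to it through the identity $e^{\|z\|^2/2}=\mathbb Ee^{\langle z,g\rangle}$ for a standard Gaussian $g$.

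**The prior.** Let $\mathcal I$ be a uniform $m$-subset of $[d]$, and let $B$ have columns $e_i$ for $i\in\mathcal I$. Independently, let $W$ be a uniform $m\times p$ sign matrix conditioned on $\|W\|\le C\sqrt p$, an event of probability at least $1/2$. Put $\Theta=\varepsilon BW$ with $\varepsilon^2=c_1dp/T\le c_1/p$. For a small constant $c_1$, we have $\|\Theta\|\le1$.

**The rule.** Let $\mathbb E_t$ denote the posterior expectation given the first $t-1$ rounds. As a function of the history, the posterior does not depend on the algorithm. Let $P_t$ project onto the orthogonal complement of the following at most $2d^2$ vectors:

- the rows of $\mathbb E_t[\mathbb 1\{i\in\mathcal I\}\Theta]$, for all $i\in[d]$;
- the top $d^2$ eigenvectors of $\mathbb E_t[\Theta^\top\Theta]$.

Draw $x_t$ uniformly from the unit sphere of the range of $P_t$.

**The learner earns nothing.** Summing the first set of constraints over $i$ gives $\mathbb E_t[\Theta]x_t=0$. So every action has expected reward zero, and the posterior is updated by the factor $1+r_tA_t^\top\Theta x_t$. By the same constraints, this update leaves the probability of $i\in\mathcal I$ unchanged. Hence $\mathbb E_t[BB^\top]=(m/d)I$ for all $t$.

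**Little information is revealed.** For a unit vector $a$, put $M_a=P_t\mathbb E_t[\Theta^\top aa^\top\Theta]P_t$. The identity just proved gives $\operatorname{tr}M_a\le C\varepsilon^2mp/d$. Since $\|\Theta\|_F^2=\varepsilon^2mp$, the second set of constraints gives $\|M_a\|\le\varepsilon^2mp/d^2$.

For a standard Gaussian $\gamma$, the map $a\mapsto\gamma^\top M_a\gamma$ is a positive semidefinite quadratic form. Applying (10) over a $1/4$-net of size $9^d$ gives $\mathbb E\max_a\gamma^\top M_a\gamma\le C\varepsilon^2mp/d$. The direction and the length of $P_t\gamma$ are independent, and $\operatorname{rank}P_t\ge p/2$. Thus
$$\mathbb E\langle A_t,\theta_t\rangle^2\le C\varepsilon^2m/d.$$
A sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. By the chain rule, the mutual information between $\Theta$ and the whole history is at most $CT\varepsilon^2m/d=Cc_1mp$.

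**The tasks stay large.** Apply the Donsker–Varadhan inequality to the posterior of $W$ and the function $\|W(I-P_t)\|_F^2/4$. Together with (10), it gives
$$\mathbb E\|W(I-P_t)\|_F^2\le4\,(Cc_1mp+md^2+\log2)\le mp/2$$
for small $c_1$ and $p\ge32d^2$. Since $\|W\|_F^2=mp$, it follows that $\mathbb E\|WP_t\|_F\ge\sqrt{mp}/2$.

Given $W$ and the past, the mean of $\|Wx_t\|$ is at least $c\|WP_t\|_F/\sqrt p$. Hence $\mathbb E\|\theta_t\|\ge c\,\varepsilon\sqrt m$. The regret averaged over the prior is therefore at least $c\,T\varepsilon\sqrt m=c\sqrt{c_1mdpT}$. ∎

### F.3 Proof of Theorem 7

Draw $n_0=\lfloor e^\lambda\rfloor$ independent uniform vectors $s^j\in\{\pm1\}^T$. On the set $\mathcal Z=\{z\in[-1,1]^T:\|z\|^2\le\lambda/2\}$, define
$$\phi(z)=\frac1{n_0}\sum_j\prod_t(1+z_ts_t^j).$$
For fixed $z$, the products are independent and nonnegative, with mean $1$ and second moment at most $e^{\lambda/2}$. The Chernoff bound with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
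$$\Pr\big(\phi(z)<3/4\big)\le\exp\big(-n_0e^{-\lambda/2}/32\big).$$
The function $\phi$ is $T2^T$-Lipschitz in the maximum norm. Take a union bound over a net of $\mathcal Z$ of radius $(4T2^T)^{-1}$, which has size $e^{O(T^2)}$. Since $\lambda\ge C\log(2T)$, some draw has $\phi\ge1/2$ on all of $\mathcal Z$. Fix this draw and let $\mathcal W=\{\varepsilon s^j\}$, where $\varepsilon^2=d\lambda/(4T)$.

Run any algorithm on rewards that are independent fair signs. Some coordinate $i$ has $\mathbb E\sum_tA_{t,i}^2\le T/d$. So the event $\mathcal A=\{\sum_tA_{t,i}^2\le2T/d\}$ has probability at least $1/2$.

Now let $b=e_i$ and draw $j$ uniformly. The likelihood ratio of this model against fair signs is $\phi(z)$, with $z_t=\varepsilon A_{t,i}r_t$. On $\mathcal A$ we have $z\in\mathcal Z$. Hence $\mathcal A$ has probability at least $1/4$ under this model.

On $\mathcal A$, the regret is at least $\varepsilon T-\varepsilon T\sqrt{2/d}\ge\varepsilon T/2$, and it is nonnegative elsewhere. So some $j$ gives $R_T\ge\varepsilon T/8=\sqrt{d\lambda T}/16$. ∎
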